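\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TD}{{}^T\!D_0^{\alpha,\rho}}
\newcommand{\TI}{{}^T\!I_0^{\alpha,\rho}}

\begin{document}

\title{Finite time stability of tempered fractional systems with variable
coefficients: a Liouville inequality and a rearrangement principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the solutions of a tempered fractional system of order
$\alpha\in(0,1)$ and tempering $\rho\ge0$ can become when its coefficients are
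bounded measurable functions of time. For systems without delay, we prove a
fractional counterpart of the Liouville and Wa\.zewski estimates. It allows
coefficients of either sign, and its rate function, the inverse of
$\Gamma(\beta+\alpha)/\Gamma(\beta)$, cannot be lowered. Next, we consider
scalar linear Volterra equations with a nonincreasing log-convex kernel and
nonnegative nondecreasing data. We show that the final value is largest when a
nonnegative coefficient is arranged in increasing order. This gives a necessary
and sufficient condition for the finite time stability of all systems whose
coefficient bound has a prescribed distribution. The condition covers every
$\alpha$ without delay, and $\alpha\ge1/2$ with all constant delays $\tau$ when
the delayed coefficient is bounded by $b_0e^{-\rho\tau}$. For every $\alpha$ and
variable delayed coefficients, we find the worst amplification over all constant
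delays up to a factor that grows like the square root of the horizon. Finally,
an example shows that this last result fails for time-varying delays.
\end{abstract}


\section{Introduction}

Fractional derivatives describe processes whose evolution depends on their whole
past. Tempered fractional derivatives add an exponential cutoff to this memory
\cite{Sabzikar}. When such a process runs for a limited time, one wants its
state to stay within prescribed bounds. This property is called finite time
stability. For Caputo systems with delay, it was studied in \cite{Lazarevic} by
means of a Gr\"onwall inequality.

In \cite{ZT}, Zitane and Torres give two sufficient conditions for the finite
time stability of tempered fractional systems (TFSs) with delay. One comes from
H\"older's inequality and the other from a Mittag-Leffler bound. Both replace
the time-dependent coefficients by their largest values. Necessary conditions
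and more general kernels are left there as open directions.

Behind these questions lies a basic one. The solution of $u'=a(t)u$, $u(0)=1$,
is $\exp\int_0^ta$, and the estimates of Gr\"onwall, Wa\.zewski and Liouville
all have this form. What takes the place of $\exp\int_0^ta$ in fractional order?

The inequalities of Henry \cite{Henry} and of Ye, Gao and Ding \cite{Ye} use
constant or monotone majorants of $a$. Medve\v{d}'s method \cite{Medved} gives
bounds in terms of $\int a^q$ with $q>1/\alpha$, at the cost of constants in the
exponent. Power weights are treated in \cite{Webb}. Perturbation series are
estimated under Kato-type conditions in \cite{BJS}, while \cite{Kalinin} gives
sharp bounds in the form of resolvent series. For coefficients of either sign,
Diethelm and Tuan \cite{DT} enclose scalar solutions between Mittag-Leffler
functions of the minimum and the maximum of $a$.

Here we propose the expression
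\begin{equation}
\label{intro}
\exp\int_0^t\Phi\big((t-s)^\alpha a(s)\big)\frac{\mathrm{d}s}{t-s},
\qquad \Phi^{-1}(\beta)=\frac{\Gamma(\beta+\alpha)}{\Gamma(\beta)},
\end{equation}
which equals $\exp\int_0^ta$ when $\alpha=1$. For $0<\alpha<1$ and bounded
measurable coefficients, we obtain the following results, which are new as far
as we know.
\begin{itemize}
\item Without delay, \eqref{intro} bounds the solutions with constant one. For
matrix coefficients it bounds products of singular values, including the
determinant (Theorem~\ref{thL}). A lower bound for scalar equations shows that
$\Phi$ is optimal (Theorem~\ref{thlow}).
\item In fractional order it matters \emph{when} a coefficient is large. For
nonnegative scalar coefficients, the increasing arrangement gives the largest
final value. We characterize the positive, nonincreasing kernels of infinite
integral for which this is true (Theorem~\ref{thR}).
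\item With a constant delay, we give a delay dependent criterion
(Theorem~\ref{thD}). When only the distributions of the coefficient bounds are
known, we find the worst amplification over all constant delays up to a factor
of order $\sqrt T$, where $T$ is the horizon (Theorem~\ref{thI}). We find it
exactly if there is no delayed term, or if $\alpha\ge1/2$ and that term has the
constant bound $b_0e^{-\rho\tau}$ (Theorem~\ref{thE}).
\end{itemize}

Some of our tools are known. The diffusive representation of fractional
integrals and its quadratic energy appear in \cite{Montseny,Trigeassou}. The
logarithmic change of time is familiar from self-similar processes
\cite{Lamperti}. Characteristic inequalities were used for sharp first order
Gr\"onwall estimates with delay in \cite{Gyori}. Theorem~\ref{thR} is close in
spirit to the Brascamp--Lieb--Luttinger inequality \cite{BLL}, which, however,
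symmetrizes the kernel and so loses the ordering of time. Its application to
log-convex kernels uses a theorem of Brown \cite{Brown}.

Section~\ref{sec2} collects the tools. The results are stated and proved in
Section~\ref{sec3}. Section~\ref{sec4} contains two examples, and
Section~\ref{sec5} describes what remains open.


\section{Preliminaries}
\label{sec2}

Throughout, $0<\alpha<1$, $\rho\ge0$, $J=[0,T]$ and
$k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. All coefficients are bounded and
measurable. We write $(k*u)(t)=\int_0^tk(t-s)u(s)\dd s$, $\widehat k$ for the
Laplace transform, and $x_+=\max\{x,0\}$. For a function $c$ on $J$, we denote by
$c^\uparrow$ the nondecreasing function on $J$ with the same distribution.

\begin{definition}[See \cite{Sabzikar,ZT}]
The tempered fractional integral and the Caputo tempered derivative are
$$
\TI v(t)=\int_0^te^{-\rho(t-s)}k_\alpha(t-s)v(s)\dd s,\qquad
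\TD v(t)=e^{-\rho t}\,{}^C\!D_0^\alpha\big(e^{\rho t}v(t)\big),
$$
where ${}^C\!D_0^\alpha$ is the Caputo derivative. By a solution of $\TD y=g$ we
mean a continuous function with $y=e^{-\rho t}y(0)+\TI g$.
\end{definition}

\begin{lemma}[Linear Volterra equations]
\label{lemV}
Let $k\in L^1(J)$, let $f$ be continuous, and let $c$ be a scalar or matrix
coefficient.
\begin{enumerate}
\item[(a)] The equation $u=f+k*(cu)$ has a unique continuous solution, given by
its Neumann series.
\item[(b)] If $k_N\to k$ and $c_N\to c$ in $L^1$, with $c_N$ uniformly bounded,
then the solutions converge uniformly.
\item[(c)] If $k,c\ge0$ and a continuous $v$ satisfies $v\le f+k*(cv)$, then
$v\le u$. The same holds with both inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $\gamma$, the maps $v\mapsto k*(cv)$ and $v\mapsto k_N*(c_Nv)$ have
norm at most $1/2$ with respect to $\sup e^{-\gamma t}|v(t)|$. Moreover,
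$k_N*(c_Nu)\to k*(cu)$ uniformly, and in case (c) the map preserves order.
\end{proof}

The same contraction estimate, which is uniform in $\tau$, applies after adding
a term $k*(b\,u(\cdot-\tau))$ with a given continuous history. Hence linear
delay equations have unique solutions, and these converge uniformly to the
solution without delay as $\tau\downarrow0$.

We denote by $G(t;c)$ the value at $t$ of the solution of the scalar equation
$u=1+k_\alpha*(cu)$.

\begin{lemma}[Liouville--Wa\.zewski inequality, see \cite{Muldowney}]
\label{lemW}
Let $X'=H(\theta)X$ and $X(0)=I$, and let $h_1\ge h_2\ge\cdots$ be the
eigenvalues of $(H+H^\top)/2$. The product of the $l$ largest singular values of
$X(L)$ is at most $\exp\int_0^L(h_1+\cdots+h_l)\dd\theta$.
\end{lemma}

\begin{lemma}[Brown \cite{Brown}]
\label{lemB}
If a probability density $p$ on $(0,\infty)$ has a nonincreasing failure rate,
in particular if $p$ is log-convex, then the renewal density
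$\sum_{j\ge1}p^{*j}$ has a nonincreasing version.
\end{lemma}

We now introduce the rate function. For $\beta>-\alpha$ and $r>0$, set
$$
\phi(\beta)=\frac{\beta\,\Gamma(\beta+\alpha)}{\Gamma(\beta+1)},\qquad
\kappa(r)=\frac{(1-e^{-r})^{\alpha-1}}{\Gamma(\alpha)}=\sum_{j\ge0}\mu_je^{-jr},
\qquad \bar\nu(r)=\frac{(e^r-1)^{-\alpha}}{\Gamma(1-\alpha)} .
$$
By the binomial series, $\mu_j>0$, $\mu_0=1/\Gamma(\alpha)$ and
$\mu_j=O(j^{-\alpha})$. Put
$$
\nu(r)=-\bar\nu'(r)=\frac{\alpha}{\Gamma(1-\alpha)}\,
e^{-\alpha r}(1-e^{-r})^{-1-\alpha}.
$$
Euler's beta integral and Fubini's theorem give
\begin{equation}
\label{beta}
\phi(\beta)=\beta\int_0^\infty e^{-\beta r}\bar\nu(r)\dd r
=\int_0^\infty(1-e^{-\beta r})\nu(r)\dd r,\qquad
\sum_{j\ge0}\frac{\mu_j}{\beta+j}=\frac1{\phi(\beta)} .
\end{equation}
The last identity is $\widehat\kappa=1/\phi$ for $\beta>0$, and it extends
analytically to $-\alpha<\beta<0$. We also have $\bar\nu*\kappa=1$ and
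$\int_0^\infty\bar\nu=\Gamma(\alpha)$. By \eqref{beta}, $\phi$ is a smooth,
increasing and concave bijection from $(-\alpha,\infty)$ onto $\R$.

\begin{definition}
Let $\Phi=\phi^{-1}:\R\to(-\alpha,\infty)$. For a real coefficient $a$, we set
$$
\cL[a](t)=\int_0^t\Phi\big((t-s)^\alpha a(s)\big)\frac{\mathrm{d}s}{t-s}.
$$
\end{definition}

\begin{lemma}
\label{lemPhi}
For all real $q$, one has $|\Phi(q)-q_+^{1/\alpha}|\le\min\{1,2|q|\}$. Hence
$\cL[a]$ is finite and, if $a$ is bounded on $[0,\infty)$,
$$
\cL[a](t)=\int_0^ta_+^{1/\alpha}\dd s+O(\log t)\quad\text{as }t\to\infty .
$$
\end{lemma}

\begin{proof}
For $q\le0$, convexity gives $0\ge\Phi(q)\ge\max\{-\alpha,q/\Gamma(\alpha)\}$,
and $\Gamma(\alpha)>1$. For $q>0$ and $\beta=\Phi(q)$, Wendel's inequality
\cite{Wendel} reads $\beta(\beta+\alpha)^{\alpha-1}\le q\le\beta^\alpha$. Thus
$$
q^{1/\alpha}\le\beta\le q(\beta+\alpha)^{1-\alpha}
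\le q\beta^{1-\alpha}+q\alpha^{1-\alpha}.
$$
Apply $qx^{1-\alpha}\le\alpha q^{1/\alpha}+(1-\alpha)x$ with $x=\beta+\alpha$ and
with $x=\beta$. This gives
$\beta-q^{1/\alpha}\le\min\{1-\alpha,\alpha^{-\alpha}q\}$, and
$\alpha^{-\alpha}<2$.
\end{proof}


\section{Main Results}
\label{sec3}

We consider the TFS with constant delay $\tau>0$
\begin{equation}
\label{sys}
\left\{
\begin{array}{ll}
\TD y(t)=F(t,y(t),y(t-\tau)), & t\in J,\\
y(t)=\omega(t), & t\in[-\tau,0].
\end{array}
\right.
\end{equation}
Here $\omega$ is continuous, $F$ is measurable in $t$ and continuous in the other
variables, and
\begin{equation}
\label{growth}
\|F(t,x,x')\|\le a(t)\|x\|+b(t)\|x'\|,\qquad a,b\ge0 .
\end{equation}
The norm on $\R^n$ is arbitrary unless we say otherwise. The system of \cite{ZT}
is the case $a=(\|A\|+L_f)e^{-\rho t}$, $b=(\|B\|+L_f)e^{-\rho t}$.

\begin{definition}[See \cite{Lazarevic,ZT}]
Let $0<\xi\le\varepsilon$. System \eqref{sys} is finite time stable with respect
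to $\{\xi,\varepsilon,J\}$ if every solution with $\sup\|\omega\|<\xi$ satisfies
$\|y(t)\|<\varepsilon$ on $J$.
\end{definition}

Given such a solution, choose $\xi'$ with $\sup\|\omega\|<\xi'<\xi$ and put
$u=\|y\|/\xi'$. Then
\begin{equation}
\label{basic}
u\le1\ \text{ on }[-\tau,0],\qquad
u\le e^{-\rho t}+\TI\big(au+b\,u(\cdot-\tau)\big)\ \text{ on }J .
\end{equation}
To prove finite time stability, it is enough to deduce $u\le\varepsilon/\xi$
from \eqref{basic}.


\subsection{The fractional Liouville inequality}

\begin{theorem}
\label{thL}
Let $A(t)$ be a bounded measurable real $n\times n$ matrix, and let
$a_1(t)\ge\cdots\ge a_n(t)$ be the eigenvalues of $(A+A^\top)/2$. Let $Y$ solve
$\TD Y=A(t)Y$, $Y(0)=I$, and let $\sigma_1\ge\cdots\ge\sigma_n$ be its singular
values. Then, for $1\le l\le n$,
\begin{equation}
\label{liou}
\sigma_1(t)\cdots\sigma_l(t)\le
\exp\Big(-l\rho t+\sum_{i=1}^l\cL[a_i](t)\Big),\qquad t\in J .
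\end{equation}
\end{theorem}

\begin{proof}
Replacing $Y$ by $e^{\rho t}Y$, we may take $\rho=0$. Fix $t>0$. By
Lemmas~\ref{lemV} and \ref{lemPhi}, we may also assume that $A$ vanishes near
$t$. Introduce the logarithmic time $\theta$ by $s=t(1-e^{-\theta})$, and set
$$
U(\theta)=Y(s),\qquad Q(\theta)=(t-s)^\alpha A(s),\qquad
q_i(\theta)=(t-s)^\alpha a_i(s).
$$
Then $Q$ vanishes beyond some $L$. Since
$s-s'=(t-s')(1-e^{-(\theta-\theta')})$ and $\mathrm{d}s'=(t-s')\dd\theta'$, the
equation is again of convolution type:
\begin{equation}
\label{logtime}
U=I+\kappa*(QU),\qquad Y(t)=I+\mu_0\int_0^LQU\dd\theta .
\end{equation}

For $N\ge1$, let $U_N$ solve the first equation with $\kappa$ replaced by
$\sum_{j\le N}\mu_je^{-j\theta}$. By Lemma~\ref{lemV}, $U_N\to U$ uniformly on
$[0,L]$. Define
$$
Z_j(\theta)=\delta_{j0}I+\sqrt{\mu_0\mu_j}\int_0^\theta
e^{-j(\theta-r)}Q(r)U_N(r)\dd r,\qquad 0\le j\le N .
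$$
Then $\sum_j\sqrt{\mu_j}Z_j=\sqrt{\mu_0}\,U_N$, so the block column $Z=(Z_j)$
satisfies
$$
Z'=HZ,\qquad H=-D\otimes I+ww^\top\otimes Q,\qquad
D=\operatorname{diag}(0,1,\dots,N),\quad w_j=\sqrt{\mu_j}.
$$
The matrix $Z_0(L)$ is a corner block of the fundamental matrix of this system,
and $Z_0(L)\to Y(t)$ as $N\to\infty$.

The symmetric part of $H$ is orthogonally similar to the direct sum of the
matrices $-D+q_iww^\top$. For $q\ne0$, the eigenvalues of $-D+qww^\top$ are
simple and are the roots of
$$
S_N(\beta):=\sum_{j\le N}\frac{\mu_j}{\beta+j}=\frac1q .
$$
On $(0,\infty)$, the function $S_N$ decreases from $+\infty$ to $0$. On
$(-1,0)$, it decreases from $+\infty$ to $-\infty$ and has one zero $\zeta_N$.
Hence, for every real $q$ including $0$, exactly one eigenvalue $\Phi_N(q)$
exceeds $\zeta_N$. Being the largest eigenvalue, it is nondecreasing in $q$.
Since $\zeta_N$ does not depend on $q$, the $l$ largest eigenvalues of the
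symmetric part of $H$ are $\Phi_N(q_1),\dots,\Phi_N(q_l)$.

Passing to a block does not increase singular values. By Lemma~\ref{lemW}, the
product of the $l$ largest singular values of $Z_0(L)$ is therefore at most
$\exp\sum_{i\le l}\int_0^L\Phi_N(q_i)\dd\theta$. By \eqref{beta} and
monotonicity, $\Phi_N(q)\to\Phi(q)$ and $-1<\Phi_N(q)\le\Phi(q_+)$. Dominated
convergence gives \eqref{liou}.
\end{proof}

\begin{corollary}
Let the norm be Euclidean and let $b=0$ in \eqref{growth}. Suppose that
$\langle F(t,x,x'),x\rangle\le\gamma(t)\|x\|^2$, where the coefficient $\gamma$
may change sign. Then
$$
\|y(t)\|\le\|\omega(0)\|\,e^{-\rho t+\cL[\gamma](t)} .
$$
In particular, \eqref{sys} is finite time stable with respect to
$\{\xi,\varepsilon,J\}$ if $\cL[\gamma](t)-\rho t\le\log(\varepsilon/\xi)$ on
$J$.
\end{corollary}

\begin{proof}
Along the solution, put $r=F-\gamma y$ and
$$
A=\gamma I+\frac{ry^\top-yr^\top}{\|y\|^2}
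+\frac{\langle r,y\rangle}{\|y\|^4}\,yy^\top ,
$$
with $A=\gamma I$ where $y=0$. Then $A$ is bounded, $Ay=F$ and
$(A+A^\top)/2\le\gamma I$. Apply Theorem~\ref{thL} with $l=1$.
\end{proof}

The next result measures the accuracy of the bound for a given scalar
coefficient.

\begin{theorem}
\label{thlow}
Let $c$ be a real coefficient and fix $t>0$. Put
$\beta(s)=\Phi((t-s)^\alpha c(s))$ on $[0,t]$ and $\beta=0$ elsewhere. Let $V$ be
the total variation of $\log(\alpha+\beta)$ on $\R$. Then
\begin{equation}
\label{two}
e^{\cL[c](t)-V/2}\le G(t;c)\le e^{\cL[c](t)} .
\end{equation}
Moreover, suppose that the upper bound holds for all $c$, up to a constant
factor, with $\Phi$ replaced by a function $\Psi$ such that $\Psi(0)=0$. Then
$\Psi\ge\Phi$ on $\R$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thL}. Let $u=G(\cdot\,;c)$. For $N\ge\sup|c|$,
variation of constants gives
$$
u=E_\alpha(-Ns^\alpha)+\big[s^{\alpha-1}E_{\alpha,\alpha}(-Ns^\alpha)\big]
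*\big((c+N)u\big).
$$
Both Mittag-Leffler functions are nonnegative \cite{Gorenflo}, so $u\ge0$. We
may thus assume $V<\infty$.

We use the variables of \eqref{logtime}, write $q$ for $Q$, and set $U=1$ for
$\theta<0$. Cutting $q$ off at a finite $L$, and then sampling it on a fine
partition, does not increase $V$. By Lemma~\ref{lemV} and dominated convergence,
it suffices to treat step functions $q$ supported in $[0,L]$.

For a number $\beta>-\alpha$, define
$$
p_\beta(r)=\int_0^\infty\nu(r+x)e^{-\beta x}\dd x,\qquad
M_\beta(\theta)=\int_0^\infty p_\beta(r)U(\theta-r)\dd r .
$$
By \eqref{beta}, $\beta\int_0^\infty p_\beta=\phi(\beta)$. The function
$p_\beta-\bar\nu$ has derivative $\beta p_\beta$ and tends to $-\phi(\beta)$ at
$0$. Hence
$$
p_\beta=\bar\nu-\phi(\beta)+\beta\,(1*p_\beta).
$$
Convolve this identity with $U-1$, and use $\bar\nu*(U-1)=1*(qU)$. We obtain
\begin{equation}
\label{Mprime}
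M_\beta'=\beta M_\beta+\big(q-\phi(\beta)\big)U .
\end{equation}
So, on an interval where $q=\phi(\beta)$, the quantity $M_\beta$ grows at exactly
the rate $\beta$. Also, $M_0(0)=\Gamma(\alpha)$ and, by \eqref{logtime} and
\eqref{Mprime}, $M_0(L)=\Gamma(\alpha)u(t)$.

It remains to compare these quantities at the jumps of $q$. Clearly, $p_\beta$
decreases with $\beta$. On the other hand, $(\alpha+\beta)p_\beta(r)$ is the mean
of the decreasing function $x\mapsto e^{\alpha x}\nu(r+x)$ under the exponential
law of rate $\alpha+\beta$. It therefore increases with $\beta$. As $U\ge0$, we
get
$$
M_{\beta'}\ge\min\Big\{1,\frac{\alpha+\beta}{\alpha+\beta'}\Big\}M_\beta .
$$
The function $\log(\alpha+\Phi(q))$ starts and ends at $\log\alpha$, so its upward
jumps add up to $V/2$. Multiplying over all intervals and jumps proves
\eqref{two}.

Finally, take $q$ equal to a constant $q_0$ on $[0,L]$ and zero afterwards. Then
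$\cL[c](t)=L\Phi(q_0)$, while $V$ does not depend on $L$. Letting $L\to\infty$
gives $\Psi(q_0)\ge\Phi(q_0)$.
\end{proof}


\subsection{The rearrangement principle}

Call a kernel $k:(0,\infty)\to(0,\infty)$ \emph{admissible} if it is
nonincreasing, $\int_0^1k<\infty$ and $\int_0^\infty k=\infty$. For $m>0$, let
$\lambda_m>0$ be the root of $m\widehat k(\lambda_m)=1$, and set
$$
r_m=\sum_{j\ge1}m^{j-1}k^{*j},\qquad k^{[m]}(t)=e^{-\lambda_mt}r_m(t).
$$
Monotonicity of $k^{[m]}$ is understood up to null sets. We write $u_c$ for the
solution of $u=f+k*(cu)$ on $J$.

\begin{theorem}
\label{thR}
For an admissible kernel $k$, the following are equivalent:
\begin{enumerate}
\item[(i)] $u_c(T)\le u_{c^\uparrow}(T)$ for every $T>0$, every coefficient
$c\ge0$, and every continuous nondecreasing $f\ge0$;
\item[(ii)] $k^{[m]}$ is nonincreasing for every $m>0$.
\end{enumerate}
Moreover, (i) holds for every positive, nonincreasing, log-convex kernel that is
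integrable near $0$. In particular, it holds for $e^{-\rho t}k_\alpha(t)$.
\end{theorem}

\begin{proof}
For a fixed $m>0$, write $\lambda=\lambda_m$, $E=1+m(1*r_m)$ and
$\widetilde E=e^{-\lambda t}E$. Thus $E$ is the solution for $f=1$ and $c=m$.
Assume (ii). We shall remove the values of $c$ one at a time, starting from the
lowest.

\emph{Step 1: $\widetilde E$ is nondecreasing.} Put
$\psi=E'-\lambda E=mr_m-\lambda E$. In the sense of distributions on
$(0,\infty)$,
$$
\psi'=me^{\lambda t}\big(k^{[m]}\big)'\le0 .
$$
Let $\ell(t)=m\int_0^\infty e^{-\lambda x}k(t+x)\dd x$. Then $0\le\ell\le1$ and
$\int_0^\infty\ell=\infty$. For $s>\lambda$,
$$
\widehat\ell(s)=\frac{1-m\widehat k(s)}{s-\lambda},\qquad
\widehat\psi(s)=\frac{s-\lambda}{s\,(1-m\widehat k(s))}-1 .
$$
Hence $\ell*\psi=1-\ell\ge0$. If $\psi$ took a negative value, then
$\psi\le-\delta<0$ on some $[t_0,\infty)$, and
$$
(\ell*\psi)(t)\le\int_0^{t_0}|\psi|-\delta\int_0^{t-t_0}\ell
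\longrightarrow-\infty .
$$
This is impossible. So $\psi\ge0$, that is, $\widetilde E'\ge0$.

\emph{Step 2: a constant can be absorbed into the kernel.} Suppose $c\ge m$.
Then $\widetilde u=e^{-\lambda t}u_c$ solves
$$
\widetilde u=\widetilde f+k^{[m]}*\big((c-m)\widetilde u\big),
$$
where
$$
\widetilde f(t)=e^{-\lambda t}(f+m\,r_m*f)(t)
=f(0)\widetilde E(t)+\int_0^te^{-\lambda x}\widetilde E(t-x)\dd f(x).
$$
By Step~1, $\widetilde f$ is continuous, nonnegative and nondecreasing. The
kernel $k^{[m]}$ is admissible, because $mk^{[m]}$ is the renewal density of the
probability density $p=me^{-\lambda t}k$. It also satisfies (ii). Indeed, the
reciprocal of its Laplace transform is $1/\widehat k(s+\lambda)-m$, which gives
$(k^{[m]})^{[m']}=k^{[m+m']}$. The new equation thus satisfies the same
hypotheses as the old one.

\emph{Step 3: gaps can be closed.} Let $c\ge0$ be a step function. With
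$s_{j+1}=T$, the Neumann series is
$$
u_c(T)=f(T)+\sum_{j\ge1}\ \int_{0<s_1<\cdots<s_j<T}
f(s_1)\prod_{i=1}^jc(s_i)\,k(s_{i+1}-s_i)\dd s_1\cdots\mathrm{d}s_j .
$$
Slide the intervals where $c>0$ to the right, keeping their order, until they
fill an interval $[T_0,T]$. This map preserves measure and order. It does not
decrease $s_1$ and does not increase any difference $s_{i+1}-s_i$. Since $f$ is
nondecreasing and $k$ is nonincreasing, $u_c(T)$ does not decrease.

\emph{Step 4: induction.} We prove (i) for step functions $c$ by induction on
the number of their values, for all $k$, $f$ and $T$ at once. There is nothing
to prove for one value. In general, let $m=\min c$. Step~2 transforms the
equations for $c$ and $c^\uparrow$ in the same way, and
$(c-m)^\uparrow=c^\uparrow-m$. So we may assume $m=0$.

After Step~3, the coefficient vanishes on $[0,T_0)$. On $[T_0,T]$ we have an
equation of the same form, with data $f(T_0+\cdot)$ and with one value fewer. By
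the induction hypothesis, sorting these values does not decrease the solution at
$T$. The resulting coefficient is $c^\uparrow$. A general $c$ is an $L^1$ limit
of uniformly bounded nonnegative step functions. Since rearrangement is a
contraction in $L^1$, Lemma~\ref{lemV} gives (i).

\emph{Step 5: (i) implies (ii).} Take $f=1$ and $c=m+\delta\mathbf 1_S$, where
$S\subset J$ is measurable. Then
$$
u_c(T)=E(T)+\delta\int_Sr_m(T-s)E(s)\dd s+O(\delta^2).
$$
By (i), among sets of a given measure, the integral is largest for the interval
ending at $T$. Hence $x\mapsto r_m(x)E(T-x)$ coincides almost everywhere on
$(0,T)$ with its nonincreasing rearrangement. Dividing by $e^{\lambda T}$, we see
that $k^{[m]}(x)\widetilde E(T-x)$ is nonincreasing in $x$. Now
$\widetilde E=e^{-\lambda t}+p*\widetilde E$, and $p$ has a finite mean. By the
key renewal theorem \cite[Chapter~XI]{Feller}, $\widetilde E$ has a finite
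positive limit at infinity. Letting $T\to\infty$ gives (ii).

Finally, let $k$ be log-convex. If it is admissible, then $p$ is log-convex, and
(ii) follows from Lemma~\ref{lemB}. If $\int_0^\infty k<\infty$, apply this to
the admissible log-convex kernel $k+\delta$ and let $\delta\downarrow0$.
\end{proof}

\begin{remark}
Monotonicity of the kernel alone is not enough. Suppose an admissible $k$ equals
$1$ on $(0,1)$ but is not constant. Then $\lambda_m<m$, and
$k^{[m]}(t)=e^{(m-\lambda_m)t}$ increases on $(0,1)$.
\end{remark}


\subsection{Time delay dependent criterion}

We return to \eqref{sys}. Fix $M>0$ with $a+b\le M$, and put
\begin{equation}
\label{h}
h=\left(\frac{\Gamma(1+\alpha)}{2M}\right)^{1/\alpha}.
\end{equation}
For a bounded measurable $\lambda:[-\tau,T]\to[-\rho,\infty)$, define
$$
\Lambda(t)=\int_0^t\lambda,\qquad
b_\lambda(t)=b(t)e^{\Lambda(t-\tau)-\Lambda(t)},\qquad
H_\lambda=\int_0^{\min\{\tau,T\}}b_\lambda(s)e^{-2\Lambda(s-\tau)}\dd s .
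$$
We set $b=b_\lambda=0$ beyond $T$.

\begin{theorem}
\label{thD}
Suppose that
\begin{equation}
\label{char}
a(t)+\frac{b_\lambda(t)+b_\lambda(t+\tau)}2\le(\lambda(t)+\rho)^\alpha
\quad\text{for almost all }t\in J .
\end{equation}
Then system \eqref{sys}--\eqref{growth} is finite time stable with respect to
$\{\xi,\varepsilon,J\}$ if
\begin{equation}
\label{critD}
2+2\sqrt{(T/h)^{1-\alpha}+k_\alpha(2h)H_\lambda}\;e^{\Lambda(t)}
\le\frac\varepsilon\xi,\qquad\forall t\in J .
\end{equation}
\end{theorem}

\begin{proof}
Let $u$ satisfy \eqref{basic}, and put $g=au+b\,u(\cdot-\tau)\ge0$. The measure
$\mathrm{d}\eta=\pi^{-1}\sin(\pi\alpha)x^{-\alpha}\dd x$ on $(0,\infty)$
satisfies
$$
\int e^{-xt}\dd\eta=k_\alpha(t),\qquad
\int\frac{\mathrm{d}\eta}{x+s}=s^{-\alpha}\qquad(t,s>0).
$$
Let $z(x,t)$ solve $\partial_tz=-(x+\rho)z+g$ with
$z(x,0)=e^{-xT}/k_\alpha(2T)$. Set $v=\int z\dd\eta$ and $\cE=\int z^2\dd\eta$.
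Then $\cE(0)=1/k_\alpha(2T)$ and
$$
v(t)=e^{-\rho t}\frac{k_\alpha(t+T)}{k_\alpha(2T)}+\TI g(t)\ge u(t),
\qquad t\in J .
$$
On $J$ we have $0\le z\le C/(1+x)$ and $|\partial_tz|\le C$. So $\cE$ is
Lipschitz and can be differentiated under the integral sign. By the
Cauchy--Schwarz inequality,
$(\lambda+\rho)^\alpha v^2\le\int(x+\rho+\lambda)z^2\dd\eta$. Therefore
$$
\tfrac12\cE'=gv-\int(x+\rho)z^2\dd\eta
\le\lambda\cE+gv-(\lambda+\rho)^\alpha v^2 .
$$
Write $\widetilde u=e^{-\Lambda}u$ and $\widetilde v=e^{-\Lambda}v$. Then
$$
e^{-2\Lambda}gv\le a\widetilde v^2
+\tfrac12b_\lambda\big(\widetilde v^2+\widetilde u(t-\tau)^2\big).
$$
Together with \eqref{char}, this gives
$$
\big(e^{-2\Lambda}\cE\big)'(t)\le
b_\lambda(t)\widetilde u(t-\tau)^2-b_\lambda(t+\tau)\widetilde v(t)^2 .
$$
Integrate, using $u\le v$ on $J$ and $u\le1$ on $[-\tau,0]$. We obtain
\begin{equation}
\label{energy}
\cE(t)\le\Big(\frac1{k_\alpha(2T)}+H_\lambda\Big)e^{2\Lambda(t)} .
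\end{equation}

To pass to a pointwise bound, let $S=\max\{1,\max_Ju\}$, so that $g\le MS$. In
\eqref{basic}, split $k_\alpha(r)$ into $k_\alpha(r+h)$ and
$k_\alpha(r)-k_\alpha(r+h)$. The first part contributes at most
$$
\int e^{-xh}z\dd\eta\le\sqrt{k_\alpha(2h)\cE}.
$$
The second contributes at most $MS\int_0^hk_\alpha=S/2$. Hence
$S\le2+2\max_J\sqrt{k_\alpha(2h)\cE}$. By \eqref{energy} and \eqref{critD},
$S\le\varepsilon/\xi$.
\end{proof}

\begin{remark}
For constant $a$ and $b$, one can take for $\lambda$ the real root of the
characteristic equation $(\lambda+\rho)^\alpha=a+be^{-\lambda\tau}$.
\end{remark}


\subsection{Time delay independent criteria}

Suppose now that we know for how long the coefficient bounds take their values,
but not when, and that the constant delay is unknown.

\begin{theorem}
\label{thI}
Let $a_0,b_0\ge0$ be coefficients on $J$ with $M=\sup a_0+\sup b_0>0$. Let $h$ be
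given by \eqref{h}, and set
$$
\Lambda_*=\int_0^T\Big(\big(a_0^\uparrow+b_0^\uparrow\big)^{1/\alpha}
-\rho\Big)_+\dd t .
$$
Consider all systems \eqref{sys}--\eqref{growth} with any $\tau>0$,
$a^\uparrow=a_0^\uparrow$ and $b^\uparrow=b_0^\uparrow$. For all of them to be
finite time stable with respect to $\{\xi,\varepsilon,J\}$,
$$
e^{\Lambda_*}\le\frac\varepsilon\xi\ \text{ is necessary, and }\quad
5\sqrt{1+T/h}\;e^{\Lambda_*}\le\frac\varepsilon\xi\ \text{ is sufficient.}
$$
\end{theorem}

\begin{proof}
The function $\Theta(x)=(x^{1/\alpha}-\rho)_+$ is convex and nondecreasing on
$[0,\infty)$. Take $\lambda=0$ on $[-\tau,0)$ and
$$
\lambda(t)=\Theta\Big(a(t)+\frac{b(t)+b(t+\tau)}2\Big),\qquad t\in J .
$$
Then $b_\lambda\le b$, so \eqref{char} holds and $H_\lambda\le MT$. Hence
$k_\alpha(2h)H_\lambda\le T/(2h)$.

Lorentz's inequality \cite{Lorentz} gives
$\int_J\Theta(a+b)\le\int_J\Theta(a^\uparrow+b^\uparrow)=\Lambda_*$. The same
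bound holds for $b(\cdot+\tau)$ in place of $b$, since this function lies below a
cyclic shift of $b$ on $J$. By convexity, $\Lambda(t)\le\Lambda_*$. The left side
of \eqref{critD} is thus at most
$$
2+2\sqrt{\tfrac32(1+T/h)}\;e^{\Lambda_*}\le5\sqrt{1+T/h}\;e^{\Lambda_*},
$$
which proves sufficiency.

For necessity, let $t$ be the measure of the set where
$a_0^\uparrow+b_0^\uparrow>\rho^\alpha$. If $t=0$, then $\Lambda_*=0$ and there
is nothing to prove. Otherwise, take for $a$ and $b$ the cyclic shifts that move
the values of $a_0^\uparrow$ and $b_0^\uparrow$ from $[T-t,T]$ to $[0,t]$. Let
$F=ax+bx'$, and let $\omega\neq0$ be constant. As $\tau\downarrow0$, the ratio
$\|y(t)\|/\|\omega\|$ tends to $e^{-\rho t}G(t;c)$, where $c=a+b$.

On $[0,t]$, the function $P(s)=\int_0^sc^{1/\alpha}$ is convex. So, for $r<s$,
we have $P(s)-P(r)\ge c(r)^{1/\alpha}(s-r)$, and hence
$$
k_\alpha(s-r)c(r)\ge k_\alpha\big(P(s)-P(r)\big)\,c(r)^{1/\alpha}.
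$$
It follows that
$$
1+k_\alpha*(ce^P)\ge1+e^P\int_0^Pk_\alpha(x)e^{-x}\dd x\ge e^P ,
$$
because $\int_P^\infty k_\alpha(x)e^{-x}\dd x\le e^{-P}$. By Lemma~\ref{lemV},
$e^{-\rho t}G(t;c)\ge e^{P(t)-\rho t}=e^{\Lambda_*}$. If
$e^{\Lambda_*}>\varepsilon/\xi$, stability fails for small $\tau$ and $\|\omega\|$
close to $\xi$.
\end{proof}

In two cases, the rearrangement principle closes the gap between the two
conditions.

\begin{theorem}
\label{thE}
Let $a_0\ge0$ be a coefficient on $J$, and let $b_0\ge0$ be a constant. Assume
that $b_0=0$ or $\alpha\ge1/2$. Consider all systems
\eqref{sys}--\eqref{growth} with any $\tau>0$, $a^\uparrow=a_0^\uparrow$ and
$b=b_0e^{-\rho\tau}$. They are all finite time stable with respect to
$\{\xi,\varepsilon,J\}$ if, and only if,
\begin{equation}
\label{exact}
e^{-\rho t}\,G\big(t;\,b_0+a_0^\uparrow(T-t+\cdot)\big)\le\frac\varepsilon\xi,
\qquad\forall t\in J .
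\end{equation}
\end{theorem}

\begin{proof}
Let $u$ satisfy \eqref{basic}, and put $w=(e^{\rho t}u-1)_+$, which vanishes for
$t\le0$. Write $K$ for convolution with $k_\alpha$, and $S_\tau$ for the shift to
the right by $\tau$ with extension by zero. These operators commute. With
$g=a+b_0+aw\ge0$, inequality \eqref{basic} gives $w\le Kg+b_0S_\tau Kw$. By
iteration,
$$
w\le\sum_{j\ge0}b_0^j\,S_\tau^jK^{j+1}g .
$$
If $\alpha\ge1/2$ and $j\ge1$, then $K^{j+1}$ is an integral of order at least
one. So $K^{j+1}g$ is nonnegative and nondecreasing, and the shifts can be
dropped. If $b_0=0$, there are no shifts. In both cases,
$$
w\le\sum_{j\ge0}b_0^jK^{j+1}(a+b_0+aw).
$$
The function $G(\cdot\,;a+b_0)-1$ satisfies this relation with equality. By
Lemma~\ref{lemV},
$$
u(t)\le e^{-\rho t}G(t;a+b_0).
$$
The nondecreasing rearrangement of the restriction of $a$ to $[0,t]$ is at most
$a_0^\uparrow(T-t+\cdot)$. Theorem~\ref{thR} on $[0,t]$ and Lemma~\ref{lemV} now
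bound $u(t)$ by the left side of \eqref{exact}. This proves sufficiency.

Conversely, fix $t\in J$. Let $a$ be the cyclic shift that moves the values of
$a_0^\uparrow$ from $[T-t,T]$ to $[0,t]$. Take $F=ax+b_0e^{-\rho\tau}x'$ and a
constant $\omega\ne0$. As $\tau\downarrow0$, the ratio $\|y(t)\|/\|\omega\|$ tends
to the left side of \eqref{exact}. So the condition is necessary.
\end{proof}

\begin{remark}
For $\rho=0$, it is enough to check \eqref{exact} at $t=T$, which requires
solving one scalar equation. If $a_0+b_0$ takes two values $m_1<m_2$, the larger
on a set of measure $d$, the condition becomes
$$
E_\alpha(m_1T^\alpha)+(m_2-m_1)\int_0^dx^{\alpha-1}E_{\alpha,\alpha}(m_2x^\alpha)\,
E_\alpha\big(m_1(T-x)^\alpha\big)\dd x\le\frac\varepsilon\xi .
$$
\end{remark}


\section{Illustrative Examples}
\label{sec4}

In the first example, the coefficient changes sign infinitely often and
Theorem~\ref{thlow} determines the exact growth rate.

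\begin{example}
Let $\alpha=1/2$ and $\rho=1$, and consider $\TD y=c(t)y$ with $y(0)=1$. Suppose
that $c=c_0>0$ on the first tenth of each interval $[j^2,(j+1)^2)$, and that
$c=-N\le0$ elsewhere. By Lemma~\ref{lemPhi},
$$
\cL[c](t)=\frac{c_0^2}{10}\,t+O(\sqrt t).
$$
There are $O(\sqrt t)$ switches before time $t$, and the function $\beta$ of
Theorem~\ref{thlow} is monotone between them. Also,
$|\log(\alpha+\beta)|=O(\log t)$, by Lemma~\ref{lemPhi} and because $\phi$ has a
simple pole at $-\alpha$. Hence $V=O(\sqrt t\log t)$, and
$$
\log y(t)=\Big(\frac{c_0^2}{10}-1\Big)t+O(\sqrt t\log t).
$$
The solution decays exponentially if $c_0<\sqrt{10}$. If $c_0>\sqrt{10}$, it
grows exponentially, however large the damping $N$ is. In comparison, the
Mittag-Leffler bound $e^{-t}E_{1/2}(c_0\sqrt t)$ stays bounded only for
$c_0\le1$.
\end{example}

The second example shows that the delay in Theorem~\ref{thI} cannot be allowed
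to vary freely with time.

\begin{example}
\label{ex2}
Fix $R>1$ and $\delta>0$, and define $N$ by
$\log N=Re^\rho\Gamma(\alpha)/\delta$. Let $b$ have period one, with
$$
b(s)=\delta\min\{(1-s)^{-\alpha},N^\alpha\},\qquad0\le s<1 .
$$
Then
$$
\gamma:=\int_0^1b^{1/\alpha}\dd s=\delta^{1/\alpha}(1+\log N)\longrightarrow0
\quad\text{as }\delta\downarrow0 .
$$
Consider $\TD y=b(t)y(t-\tau)$ with $\omega=1$ and an integer horizon $T$. By
Theorem~\ref{thI}, for every constant delay,
$$
\max_Jy\le5\sqrt{1+T/h}\;e^{\gamma T}.
$$
Now use the sampling delay $\tau(t)=t-\lfloor t\rfloor$. The solution is
positive. Keeping only the last period in the integral equation, we get
$$
y(j+1)\ge y(j)\,\frac{e^{-\rho}\delta}{\Gamma(\alpha)}
\int_{1/N}^1\frac{\mathrm{d}x}{x}=R\,y(j).
$$
Thus $y(T)\ge R^T$, with $R$ as large and $\gamma$ as small as we wish. This
effect is specific to fractional order. For $\alpha=1$, Gr\"onwall's inequality
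applied to the running maximum gives the bound $\exp\int_0^Tb$ for every delay
function.
\end{example}


\section{Conclusion}
\label{sec5}

For TFSs of order $0<\alpha<1$ with bounded measurable coefficients and no
delay, expression \eqref{intro} takes the place of $\exp\int a$ in the
Liouville and Wa\.zewski inequalities, and its rate function is optimal. For
scalar equations with a nonincreasing log-convex kernel and nonnegative
nondecreasing data, the worst arrangement of a nonnegative coefficient is the
increasing one. This leads to the necessary and sufficient condition
\eqref{exact} for the classes of systems in Theorem~\ref{thE}.

One gap remains. When the delayed coefficient varies with time, or when
$\alpha<1/2$ and a delayed term is present, we have determined the worst
amplification only up to the factor $5\sqrt{1+T/h}$. We conjecture that, for
$\rho=0$, it always equals $G(T;a_0^\uparrow+b_0^\uparrow)$.
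Example~\ref{ex2} shows that no such formula holds for arbitrary time-varying
delays.


\end{document}
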